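# The median method for stick-breaking means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact simulation of a stick-breaking mean $Z=\sum_t W_tY_t$ whose generator $Y$ is nondegenerate, lies in a known bounded interval, and is available only through independent draws. The Double CFTP method of Devroye and James requires i.i.d. sticks. We allow independent sticks with different laws, provided that they can be sampled and have computable densities with known lower bounds near the origin, on a scale that may shrink like $1/t$. The expected number of draws of $Y$ is finite. For two-parameter Poisson–Dirichlet means, with any $0<\alpha<1$ and $\theta>-\alpha$, we reduce it to a constant depending on the law of $Y$ times
$$\left(\frac1{(1-\alpha)^2}+\frac{\max(\theta,0)}{1-\alpha}\right)\log^6\frac2{1-\alpha}.$$
For $\theta\ge0$, this is optimal up to the logarithmic factor, for every generator, among samplers that are exact for all such generators. The logarithm disappears when $\theta=0$ or when $\alpha$ stays away from one.

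**Keywords and phrases.** Random variate generation. Perpetuities. Stick-breaking. Poisson–Dirichlet means. Order statistics. Bernoulli factories. Expected time analysis. Lower bounds.

## Introduction

Let $V_1,V_2,\ldots$ be independent random variables in $[0,1]$, the *sticks*, and let $Y_1,Y_2,\ldots$ be i.i.d. copies of a *generator* $Y$, independent of the sticks. We wish to simulate
$$Z=\sum_{t=1}^\infty W_tY_t,\qquad W_t=V_t\Pi_{t-1},\qquad \Pi_t=\prod_{s\le t}(1-V_s),\tag{1}$$
exactly, using the law of $Y$ only through independent draws. After rescaling, $Y\in[0,1]$, and we assume throughout that $Y$ is not a constant.

For i.i.d. sticks, $Z\stackrel{\mathcal L}{=}VY+(1-V)Z$. Devroye and James [2011] solved this case by Double CFTP, assuming that the density of $V$ dominates a positive nonincreasing function on $(0,1)$. They point out that Poisson–Dirichlet means, whose sticks are not identically distributed, remain a difficulty. They treat uniform and Bernoulli generators, and their suggestion for other generators requires computing expectations under the law of $Y$.

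We prove three results. Theorem 1 covers all the laws in the scope of Double CFTP, and also independent sticks with different laws, under conditions (i)–(iv) below. Theorem 2 gives samplers for every Poisson–Dirichlet mean with a bounded nondegenerate generator, at a cost polynomial in the parameters. Theorem 3 shows that for $\theta\ge0$ this cost is optimal up to a power of $\log(2/(1-\alpha))$. The common idea is to write the output as the median of several random points. Most of those points need not be located: it suffices to know on which side they fall.

We write $U$ for a uniform $[0,1]$ random variable and $B_{a,b}$ for a beta $(a,b)$ random variable. The median of $2m+1$ independent uniforms is distributed as $B_{m+1,m+1}$. The variable $Y'$ is an independent copy of $Y$, and $\Delta=\mathbb E\{|Y-Y'|\}>0$. The number of draws of $Y$ used by an algorithm is $N$. Running times refer to the usual model, in which real arithmetic, standard functions, draws of $Y$ and beta variates have unit cost.

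## The median algorithm

Exact samplers for perpetuities with i.i.d. multipliers include those of Fill and Huber [2010], Blanchet and Sigman [2011], Cloud and Huber [2017], and Dassios, Qu and Lim [2019]. In that setting $\Pi_t$ decreases geometrically. We allow it to decrease like a small power of $1/t$, so that $\sum_t\mathbb E\{\Pi_t\}$ may diverge. Our conditions are as follows.

(i) $Y$ and every $V_t$ can be sampled.

(ii) Every $V_t$ has a density $h_t$ that can be evaluated.

(iii) For known $\beta>0$ and $\lambda_t\in(0,1]$, we have $h_t\ge\beta/\lambda_t$ on $(0,\lambda_t)$. Here $\lambda_t$ is nonincreasing and $t\lambda_t$ is nondecreasing.

(iv) $Y\in[0,1]$, and $Y$ is not a constant.

If the sticks are i.i.d. with $h\ge g$, where $g$ is positive and nonincreasing, then (iii) holds with $\lambda_t=1/2$ and $\beta=g(1/2)/2$. Put $\gamma=\beta\lambda_1/4$.

**Theorem 1.** *Assume (i)–(iv). For every integer $m\ge0$, the median algorithm below halts almost surely and returns a variate with the law of $Z$. If $(m+1)\gamma>r\ge1$, then $\mathbb E\{N^r\}<\infty$. If $\inf_t\lambda_t>0$, then with $m=0$ the number of sticks generated, and hence $N$, has an exponential tail.*

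We borrow the use of two draws of $Y$ from Double CFTP, and the splitting of a density from Nummelin [1978]. For $m=0$, the second phase is a relative of the multishift coupler of Wilson [2000]. For $m>0$, it is a Bernoulli factory in the sense of Keane and O'Brien [1994] and Nacu and Peres [2005], with a real-valued output.

If $V_t<\lambda_t$, *flag* stick $t$ with probability $\beta/(\lambda_th_t(V_t))$. A stick is then flagged with probability $\beta$, and a flagged stick is uniform on $[0,\lambda_t]$. For flagged sticks $i<j$, put $S=1-(1-V_i)(1-V_j)$. If $S\le\lambda_j$, *mark* the pair with probability $1-V_i$.

**Lemma 1.** *Let sticks $i<j$ be flagged, with $\lambda_j\le\lambda_i\le2\lambda_j$. With probability at least $3/16$, the pair is marked and $S\ge\lambda_j/2$. Given the mark, $S$, the other sticks and all the $Y_t$, the products $\Pi_t$, $t\ge j$, are fixed, and $Z$ is a constant plus $LU$. Here*
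$$L=\Pi_{i-1}S\,|Y_i-\Gamma|,$$
*where $\Gamma$ depends only on $V_{i+1},\ldots,V_{j-1}$ and $Y_{i+1},\ldots,Y_j$. If $j=i+1$, then $\Gamma=Y_j$.*

*Proof.* On the triangle $0<v<s<\lambda_j$, the density of $(V_i,S)$ is $1/(\lambda_i\lambda_j(1-v))$. Marking makes it constant. This gives the probability $3\lambda_j/(8\lambda_i)$, and shows that $V_i$ is conditionally uniform on $[0,S]$. Since $(1-V_i)V_j=S-V_i$, the sum (1) is affine in $V_i$ for fixed $S$. Its slope is $\Pi_{i-1}(Y_i-\Gamma)$, with
$$\Gamma=\sum_{i<t<j}V_tY_t\prod_{i<s<t}(1-V_s)+Y_j\prod_{i<s<j}(1-V_s).$$
Take $U=V_i/S$ or $1-V_i/S$, according to the sign of the slope. ∎

We call $L$ the *width* of the pair. If we *keep* the pair with probability $(4U(1-U))^m$, then the $U$ of a kept pair is distributed as $B_{m+1,m+1}$. The first phase of the algorithm uses this to reach a state in which
$$Z=T+LB_{m+1,m+1},\qquad T=a+\sum_{t>n}W_tY_t,\qquad L\ge\Pi_n,\tag{2}$$
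with $a$ and $L$ known, and with the beta variable independent of $T$. Given $T$, the variable $Z$ is thus distributed as the median of $2m+1$ uniform points of $[T,T+L]$.

We do not know $T$, but we can tile that interval. For $t\ge n$, let
$$a_t=a+\sum_{n<s\le t}W_sY_s,\qquad b_t=a_t+\Pi_t.$$
When $\Pi_t\to0$, we have $a_t\uparrow T$ and $b_t\downarrow T$. So $[T,T+L]$ consists of

- the *left pieces* $[b_t,b_{t-1}]$, $t>n$, of lengths $W_t(1-Y_t)$;
- the *central piece* $[b_n,a_n+L]$, of length $L-\Pi_n$;
- the *right pieces* $[a_{t-1}+L,a_t+L]$, $t>n$, of lengths $W_tY_t$.

The order of the pieces is known before their endpoints are.

```
[First phase: find a wide beta component.]
Set n = 0, L = 0
Repeat n ← n+2
       Generate sticks n−1 and n, their flags, and Y_{n−1}, Y_n
       If the pair is marked and kept, and its width exceeds L:
              let L be its width and B its variable U
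Until L ≥ Π_n
Set a = Σ_{t≤n} W_t Y_t − LB, and forget B
[Second phase.]
For each of 2m+1 points:
       With probability 1 − Π_n/L, assign it to the central piece
       Otherwise choose t > n with probability W_t/Π_n
              (generate sticks as needed), draw Y_t if it is new,
              and assign the point to right piece t with
              probability Y_t, and to left piece t otherwise
Let I be the index of the piece holding the median (I = n if central)
Draw the missing Y_t, t ≤ I, and compute that piece
Place its points uniformly and independently in it
Return the median
```

*Proof of Theorem 1.* Since $\lambda_s\ge\lambda_1/s$, we have $\mathbb P\{V_s\ge\lambda_1/(2s)\}\ge\beta/2$. Using $1-e^{-y}\ge y/(1+y)$, we get for $k\ge1$
$$\mathbb E\{(1-V_s)^k\}\le1-\frac\beta2\left(1-e^{-k\lambda_1/(2s)}\right)\le e^{-k\gamma/(s+k)}.$$
Hence
$$\mathbb E\{(\Pi_t/\Pi_j)^k\}\le\left(\frac{j+1+k}{t+1+k}\right)^{k\gamma},\qquad t\ge j.\tag{3}$$
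In particular, $\Pi_t\to0$ almost surely.

Call the pair $(t-1,t)$, $t$ even, *good* if it is kept, $S\ge\lambda_t/2$, and $|Y_{t-1}-Y_t|\ge\Delta/2$. The last event has probability at least $\Delta/2$. By Lemma 1, pairs are good independently, with probabilities bounded away from zero. So the index $\tau$ that ends the first good pair has an exponential tail.

That pair has width at least $\Pi_\tau\lambda_1\Delta/(4\tau)$. For even $t$, Markov's inequality and (3) show that the length $n$ of the first phase satisfies
$$\mathbb P\{n>t\}\le\mathbb P\{\tau>t\}+\mathbb E\left\{\left(\frac{4\tau}{\lambda_1\Delta}\right)^k\left(\frac{\tau+1+k}{t+1+k}\right)^{k\gamma}\right\}=O(t^{-k\gamma}).$$
As $k$ is arbitrary, all moments of $n$ are finite.

Condition on the first phase, except for the variables $U$ of the kept pairs. These variables are independent and beta distributed, and they affect neither the widths nor the stopping rule. The variables with index above $n$ retain their original law. Thus (2) holds. Given all the $V_t$ and $Y_t$ with $t>n$, the second phase assigns each point to a piece with probability proportional to its length. The output therefore has the right law.

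If $I>t\ge n$, then at least $m+1$ points have index above $t$. Given the sticks, each point does so with probability $\Pi_t/L\le\Pi_t/\Pi_n$. Conditionally on the first phase,
$$\mathbb P\{I>t\}\le\binom{2m+1}{m+1}\left(\frac{n+m+2}{t+m+2}\right)^{(m+1)\gamma}.$$
If $(m+1)\gamma>r$, the conditional $r$-th moment of $I$ is $O(n^r)$. Since $N\le I+2m+1$, the moment bound follows.

Finally, suppose that $\lambda=\inf\lambda_t>0$. Then $\mathbb E\{\Pi_t/\Pi_j\}\le(1-\beta\lambda/4)^{t-j}$, and a good pair has width at least $\Pi_\tau\lambda\Delta/4$. The same arguments give exponential tails for $n$ and $I-n$. For $m=0$, only $I$ sticks are generated. ∎

When $\lambda_t\to0$, the theorem controls the draws of $Y$, but the search for the indices of the points may take infinite expected time. The Poisson–Dirichlet samplers below do not have this defect.

## Dirichlet means

If the sticks are i.i.d. $B_{1,\theta}$, then $Z$ is a *Dirichlet mean* of order $\theta$, denoted by $Z_\theta$. By additivity of the gamma process,
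$$Z_{\theta_1+\cdots+\theta_k}\stackrel{\mathcal L}{=}\sum_{j=1}^kD_jZ_{\theta_j}^{(j)},\tag{4}$$
where $(D_j)$ is Dirichlet $(\theta_1,\ldots,\theta_k)$ and is independent of the independent means $Z^{(j)}_{\theta_j}$. James, Kim and Zhang [2013] split $\theta$ in this way in order to apply Double CFTP when $\theta>1$. We need a subroutine that also stays bounded as $\theta\downarrow0$.

**Lemma 2.** *Under (iv), $Z_\theta$ can be generated with $\mathbb E\{N\}\le14\lceil\theta\rceil/\Delta^2$.*

*Proof.* By (4), assume that $\theta\le1$. For consecutive sticks $V,V'$, put $R=1-V$ and $Q=R(1-V')$. Given $Q$, the density of $R$ is proportional to $1/r$ on $[Q,1]$. Let $H=\min(1,R/U)$, with $U$ independent. Given $(Q,H)$, the variable $R$ is uniform on $[Q,H]$.

Relative to the mass remaining before it, the pair contributes $(1-R)Y+(R-Q)Y'$ and leaves mass $Q$. So (2) holds with $m=0$ at the first pair for which $(H-Q)|Y-Y'|\ge Q$. Since $H\ge R$, this inequality holds if $V'/(1-V')\ge2/\Delta$ and $|Y-Y'|\ge\Delta/2$. That event has probability at least
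$$(1+2/\Delta)^{-\theta}\,\Delta/2\ge\Delta^2/6.$$
The second phase then uses at most $1/\mathbb E\{V\}\le2$ draws on average. ∎

## Two parameter Poisson–Dirichlet means

Let $0<\alpha<1$, $\theta>-\alpha$, and $\kappa=1-\alpha$. The mean $Z_{\alpha,\theta}$ is given by (1) with $V_t=B_{\kappa,\theta+t\alpha}$. James, Lijoi and Prünster [2008] express its law through transforms of the law of $Y$. Arbel, De Blasi and Prünster [2019] truncate the underlying random measure with controlled error. Mena, Merkatas, Nicoleris and Rodríguez [2026] give finite mixtures that recover the measure after averaging over the truncation index. We know of no earlier exact sampler for $Z_{\alpha,\theta}$ that uses only draws of $Y$.

Condition (iii) holds with $\lambda_t=1/(2t)$ and some $\beta>0$, so Theorem 1 applies. The special structure allows much more.

**Theorem 2.** *Assume (iv), $0<\alpha<1$ and $\theta>-\alpha$, and put $\theta_+=\max(\theta,0)$. There are exact samplers for $Z_{\alpha,\theta}$, using only $\alpha$, $\theta$ and draws of $Y$, such that:*

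*(a) $\mathbb E\{N\}\le80/(\kappa\Delta)^2$ if $\theta=0$;*

*(b) $\mathbb E\{N\}\le1+1120(1+\theta_+)\kappa^{-4}\Delta^{-6}$;*

*(c) $\mathbb E\{N\}\le C_Y(\kappa^{-2}+\theta_+/\kappa)\log^6(2/\kappa)$, where $C_Y$ depends only on the law of $Y$.*

*Up to constant factors, the same bounds hold for the expected running times.*

By definition,
$$Z_{\alpha,\theta}\stackrel{\mathcal L}{=}V_1Y+(1-V_1)Z_{\alpha,\theta+\alpha}.\tag{5}$$
We also use four known facts.

(A) For $\theta>0$, $Z_{\alpha,\theta}$ is a Dirichlet mean of order $\theta$ with generator $Z_{\alpha,0}$ [James, Lijoi and Prünster, 2008, Theorem 2.1]. In particular, (4) applies to it.

(B) The weights are in size-biased order, so that $\mathbb E\{\sum_tf(W_t)\}=\mathbb E\{f(V_1)/V_1\}$ for $f\ge0$ [Pitman and Yor, 1997]. Hence the variance of $Z_{\alpha,\theta}$ is $\kappa\operatorname{Var}(Y)/(1+\theta)$.

(C) For $\theta=0$, the weights are, up to order, the normalized jumps of an $\alpha$-stable subordinator on $[0,1]$ [Pitman and Yor, 1997].

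(D) Conditionally independent draws from $\sum_tW_t\delta_{Y_t}$ follow the Chinese restaurant process [Pitman, 1996]. With $K$ tables of sizes $n_j$, the next customer joins table $j$ with probability proportional to $n_j-\alpha$. With probability proportional to $\theta+K\alpha$, the customer opens a new table, which is labelled by a fresh draw of $Y$. Given the seating and the labels $y_j$, the mean is distributed as
$$D_0Z_{\alpha,\theta+K\alpha}+\sum_jD_jy_j,$$
where $(D_0,\ldots,D_K)$ is an independent Dirichlet $(\theta+K\alpha,n_1-\alpha,\ldots,n_K-\alpha)$ vector.

**The case $\theta=0$.** Define
$$A_-(x)=\mathbb E\{(x-Y)_+^\alpha\},\quad A_+(x)=\mathbb E\{(Y-x)_+^\alpha\},\quad s=A_-+A_+,\quad F=A_-/s.$$
By (iv), $s>0$, and $F$ is a continuous distribution function on $[0,1]$. It is of the kind used by Jones [1994] to turn expectiles into quantiles.

Let $\Lambda$ be the $\alpha$-th power of the ratio of two independent positive $\alpha$-stable variables. Its density is
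$$\frac{\sin\pi\alpha}{\pi\alpha\,(1+2y\cos\pi\alpha+y^2)},\qquad y>0$$
[Lamperti, 1958], and it can be generated as $\sin(U\pi\alpha)/\sin((1-U)\pi\alpha)$. Put $\xi=\Lambda/(1+\Lambda)$ and $\rho=\sin^2(\pi\alpha/2)$. Given $\xi$, let $K$ be geometric:
$$\mathbb P\{K=k\mid\xi\}=(1-z)z^k,\quad k\ge0,\qquad z=4\rho\,\xi(1-\xi).$$

**Lemma 3.** *$Z_{\alpha,0}$ is distributed as the median of $2K+1$ independent variates from $F$. Moreover, $\mathbb E\{2K+1\}\le2/\kappa^2$.*

*Proof.* Let $J_i$ be the jumps in (C). The event $Z_{\alpha,0}\le x$ means that $\sum J_i(Y_i-x)_+\le\sum J_i(x-Y_i)_+$. These two sums are independent stable variables, with scales $A_+(x)^{1/\alpha}$ and $A_-(x)^{1/\alpha}$. This recovers the known formula
$$\mathbb P\{Z_{\alpha,0}\le x\}=\mathbb P\{\xi\le F(x)\}.$$
By a change of variables, the density of $\xi$ is proportional to $1/(1-4\rho t(1-t))$. The joint density of $(\xi,K)$ at $(t,k)$ is therefore proportional to $(4\rho t(1-t))^k$. Given $K=k$, the variable $\xi$ is $B_{k+1,k+1}$, which proves the first claim.

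For the second, $z\le\rho$ gives $\mathbb E\{K\}\le\rho/(1-\rho)$, and $1-\rho=\sin^2(\pi\kappa/2)\ge\kappa^2$. ∎

It remains to sample from $F$ without computing $A_\pm$. By Fubini's theorem these functions are absolutely continuous, and differentiation gives $F'=\alpha g/s^2$, where
$$g(x)=\mathbb E\left\{(Y'-Y)(x-Y)^{\alpha-1}(Y'-x)^{\alpha-1}\mathbb 1_{Y<x<Y'}\right\}.$$
Put $\delta=\mathbb E\{|Y-Y'|^\alpha\}/2\ge\Delta/2$. Since $|Y-Y'|^\alpha\le|Y-x|^\alpha+|Y'-x|^\alpha$, we have $\delta\le s(x)$. The following race, of the type used by Dughmi, Hartline, Kleinberg and Niazadeh [2017], succeeds with probability $\delta/s(x)$. It uses $1/s(x)\le1/\delta$ pairs on average.

```
[Race at x.]
Repeat Generate Y, Y', U
Until 2U ≤ |Y−x|^α + |Y'−x|^α
Succeed if 2U ≤ |Y−Y'|^α

[Generator for F.]
Repeat Generate Y, Y', U, and set X = Y + (Y'−Y) B_{α,α}
       If U ≤ |Y−Y'|^{2α}, run two independent races at X
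Until both races are run and succeed
Return X
```

*Proof of Theorem 2(a).* Let $\mathrm B$ be the beta function. In one iteration, the values of $X$ that reach the races have sub-density $2g/\mathrm B(\alpha,\alpha)$. The accepted values have sub-density
$$\frac{2\delta^2}{\alpha\mathrm B(\alpha,\alpha)}\,F',$$
so the output has distribution function $F$. By log-convexity of the gamma function,
$$\alpha\mathrm B(\alpha,\alpha)=\frac{2\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)}\le2.$$
Thus the expected number of iterations is at most $\delta^{-2}$. The races are reached with probability at most $2\delta$, so an iteration uses at most $1+2\delta\cdot2/\delta=5$ pairs on average. By Wald's identity, a variate from $F$ costs at most $40/\Delta^2$ draws on average. Now apply Lemma 3. ∎

*Proof of Theorem 2(b).* Let $X,X'$ be independent copies of $Z_{\alpha,0}$. By (B),
$$\mathbb E\{|X-X'|\}\ge\mathbb E\{(X-X')^2\}\ge\kappa\Delta^2.$$
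For $\theta>0$, use (A) and Lemma 2, drawing each copy of $X$ by part (a). Wald's identity bounds the cost by $14\lceil\theta\rceil(\kappa\Delta^2)^{-2}\cdot80(\kappa\Delta)^{-2}$. For $\theta<0$, first apply (5). ∎

We call the algorithm of part (b) the *slow sampler*.

## Poisson–Dirichlet means when $\alpha$ is near one

We now prove Theorem 2(c). By part (b), we may assume that $\kappa$ is below a small absolute constant. Put $\ell=\log(1/\kappa)$ and $\Theta=\ell^2/\kappa$.

If $\theta<\Theta$, then $O(\Theta)$ applications of (5) bring the second parameter into $[\Theta,2\Theta]$. If $\theta\ge\Theta$, then (4) splits it into $\lfloor\theta/\Theta\rfloor$ parts in that range. It therefore suffices to generate $Z=Z_{\alpha,\theta}$ with at most $C_Y\ell^2\Theta^2$ draws on average when $\Theta\le\theta\le2\Theta$.

Here $\Pi_t$ decreases too slowly for (2) to be reached at that cost. We use instead a median of points spread over a much longer interval. This gives a slightly wrong law, and we subtract the error in a rarely used branch. Rejection with a negative mixture component goes back to Bignami and de Matteis [1971]. Set
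$$n=\lceil\theta\rceil,\quad m=\lceil\ell^2\theta^2\rceil,\quad\omega=\ell^{-1/4},\quad w=\omega/\theta,\quad\varepsilon=\kappa^7.$$
Note that $\ell^{3/2}\le mw^2\le4\ell^{3/2}$.

Let $q$ be the density proportional to $(1-u^2)^m$ on $[-1,1]$. Bernoulli's inequality gives
$$\int_{|u|\le1/\sqrt m}(1-u^2)^m\,du\ge\frac4{3\sqrt m}.\tag{6}$$
Hence $q(u)\le\sqrt m\,e^{-mu^2}$, and
$$\eta:=\int_{|u|>w}q(u)\,du\le2\sqrt m\,e^{-\ell^{3/2}}\le\frac12.$$
An event of probability $1-\eta$ is obtained by drawing one variate from $q$.

**Preparation.** Generate the first $n$ sticks and $Y_1,\ldots,Y_n$. For $t\le n$, we have $b=\theta+t\alpha\in[\theta,3\theta]$. For $0<x<1/\theta$,
$$h_t(x)=\frac{\Gamma(b+\kappa)}{\Gamma(b)\Gamma(\kappa)}x^{\kappa-1}(1-x)^{b-1}\ge\kappa\cdot\frac\theta2\cdot\frac1{64}.$$
So we can flag these sticks with $\lambda_t=1/\theta$ and $\beta=\kappa/128$.

Form at least $\ell^2/3$ disjoint groups of $\lceil1/\kappa\rceil$ consecutive indices. In each group, apply Lemma 1 to the first two flagged sticks, if they exist. For a marked pair, cut $[0,L]$ into $\lfloor L/(2w)\rfloor$ cells of length $2w$ and a remainder. If $LU$ lies in a cell, at signed distance $\zeta$ from its midpoint, the group *succeeds* with probability $(1-\zeta^2)^m$.

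The preparation succeeds if some group does, and we then use the first such group. In that case,
$$Z=T+\zeta,\qquad T=a+\Pi_nZ',\qquad Z'\stackrel{\mathcal L}{=}Z_{\alpha,\theta+n\alpha},\tag{7}$$
where $a$ is known. Given success and $(a,\Pi_n)$, the variables $Z'$ and $\zeta$ are independent, and $\zeta$ has density $q/(1-\eta)$ on $[-w,w]$. Every $\zeta\in[-w,w]$ and $Z'\in[0,1]$ gives a convex combination of values in $[0,1]$. Thus $[T-w,T+w]\subseteq[0,1]$.

**A wide median.** After a successful preparation, use (D) to generate values $Y_1^*,\ldots,Y_{2m+1}^*$ from the random measure whose mean is $Z'$. With probability $1/2$, let point $i$ be uniform on $[0,1]$. Otherwise let it be $+\infty$ with probability $a+\Pi_nY_i^*$, and $-\infty$ with the remaining probability.

Given the random measure, the points are independent. Each has the law of a uniform point of $[T-1,T+1]$ that is sent to $+\infty$ if it exceeds $1$, and to $-\infty$ if it is negative. Their median $M$ therefore has conditional sub-density $q(x-T)$ on $[0,1]$.

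We say that $n$ fresh draws of $Y$ *certify* $x$ if one of them is at least $x+\omega$ and another is at most $x-\omega$. Let $c(x)$ be the probability of this event. The algorithm runs independent rounds until one produces an output. A round is a correction round with probability $\varepsilon$, and a fast round otherwise.

```
[Fast round.]
Run the preparation
If it fails: generate Z' by the slow sampler, and with
       probability 1−η output Σ_{t≤n} W_t Y_t + Π_n Z'
Else generate M. If M is finite:
       If n fresh draws of Y certify M, output M
       Else generate Z' given the seating and labels, by (D) and
              the slow sampler, and output M if |M−T| ≤ w
```

Let $\nu$ be the law of $Z$. By (7), the outputs that follow a failed preparation, together with those for which $|M-T|\le w$, have sub-probability law $(1-\eta)\nu$. The remaining outputs form an excess with density
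$$e(x)=c(x)\,\mathbb E\left\{\mathbb 1_{\text{success}}\,\mathbb 1_{|x-T|>w}\,q(x-T)\right\}.\tag{8}$$

```
[Correction round.]
Run the preparation and generate Z' by the slow sampler
Set Z_1 = Σ_{t≤n} W_t Y_t + Π_n Z'
Generate Z_2, distributed as Z_{α,α}, by the slow sampler
Generate B = B_{κ,α}, V = B_{1,θ} and fresh draws Ȳ_1, ..., Ȳ_n
Set X = B Ȳ_1 + (1−B) Z_2 and x = VX + (1−V) Z_1
If the event E(x) occurs, discard x with probability D
Output x unless it was discarded
```

By (5), $X$ is distributed as $Z_{\alpha,0}$. By (A), $x$ has law $\nu$ before the discarding step. Given all variables but $V$, its density between $Z_1$ and $X$ is
$$k(x)=\theta\,|X-x|^{\theta-1}/|X-Z_1|^\theta.$$

To define $E(x)$ and $D$, call $\bar Y_i$ a *witness* if $x>T$ and $\bar Y_i\ge x+\omega$, or if $x<T$ and $\bar Y_i\le x-\omega$. Let $H$ be the number of witnesses. The event $E(x)$ requires that

- the preparation succeeded and $|x-T|>w$;
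- the $\bar Y_i$ certify $x$, and $\bar Y_1$ is a witness;
- $B\ge1-\omega/2$.

With $f$ the density of $B$, put
$$D=\frac{1-\varepsilon}\varepsilon\cdot\frac nH\cdot\frac2{\omega f(B)}\cdot\frac{q(x-T)}{k(x)}.$$

**Lemma 4.** *On $E(x)$ we have $D\le1$. The output of a correction round has sub-probability law $\nu(dx)-\frac{1-\varepsilon}\varepsilon e(x)\,dx$.*

*Proof.* Fix $x$, and put $u=|x-T|$. On $E(x)$ we have $|Z_1-T|\le w<u$ and $|X-\bar Y_1|\le\omega/2$. So $x$ lies between $Z_1$ and $X$, with $|x-Z_1|\le2u$ and $|X-x|\ge\omega/2$. Therefore
$$k(x)\ge\theta\left(1+\frac{|x-Z_1|}{|X-x|}\right)^{-\theta}\ge\theta e^{-4u/w}.$$
Also $f\ge\sin(\pi\kappa)/\pi\ge\kappa/2$. Since $u>w$,
$$D\le\frac{4n\sqrt m}{\varepsilon\omega\kappa\theta}\,e^{-(mw^2-4)(u/w)^2}\le e^{O(\ell)-\ell^{3/2}}\le1$$
for all $\kappa$ below an absolute constant.

The discarded values have density $\mathbb E\{\mathbb 1_{E(x)}Dk(x)\}$. After $k(x)$ cancels, the integrand involves only the preparation and $T$, the variable $B$, and the $\bar Y_i$. These three are independent. The factor $2\cdot\mathbb 1_{B\ge1-\omega/2}/(\omega f(B))$ has mean one. By exchangeability, given $T$,
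$$\mathbb E\left\{\frac nH\,\mathbb 1_{\text{certified}}\,\mathbb 1_{\bar Y_1\text{ is a witness}}\right\}=c(x).$$
Comparison with (8) finishes the proof. ∎

The excess cancels, and the output of one round has sub-probability law $(1-(1-\varepsilon)\eta)\nu$. So the algorithm is exact for every generator satisfying (iv), and it needs at most two rounds on average.

**The cost.** Apart from the slow sampler, a round uses $O(m)=O(\ell^2\Theta^2)$ draws. It calls the slow sampler at most twice, with second parameter $O(m)$. By part (b), such a call costs at most $C_Y\kappa^{-7}$ on average. It remains to show that a round makes a call with probability at most $C_Y\kappa^7$.

Let $\mu=\mathbb E\{Y\}$, and choose $d>0$ such that both $\mathbb P\{Y\ge\mu+2d\}$ and $\mathbb P\{Y\le\mu-2d\}$ are at least $d$. The algorithm does not use $d$. We may assume that $\omega\le d/4$, since the other values of $\kappa$ are absorbed in $C_Y$. A call has three possible causes.

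*A correction round.* This has probability $\kappa^7$.

*A failed preparation.* Condition on the earlier groups. The next group contains two flags with probability at least an absolute constant. By Lemma 1, the pair is then marked, with $S\ge1/(2\theta)$ and $|Y_i-\Gamma|\ge2d$, with probability at least $3d/16$. In that case, either $\Pi_{i-1}<1/2$, or $L\ge d/(2\theta)\ge2w$.

If $L\ge2w$, the cells cover at least half of $[0,L]$, and by (6) the group succeeds with probability at least $1/(3w\sqrt m)\ge\ell^{-3/4}/6$. Hence, for an absolute constant $c_0>0$,
$$\mathbb P\{\text{failure}\}\le\mathbb P\{\Pi_n<1/2\}+\exp(-c_0d\,\ell^{5/4}).$$
For $j=\lfloor\theta/2\rfloor$,
$$\mathbb E\{(1-V_t)^{-j}\}=\prod_{i=1}^j\left(1+\frac\kappa{\theta+t\alpha-i}\right)\le e^\kappa.$$
Thus $\mathbb P\{\Pi_n<1/2\}\le2^{-j}e^{\kappa n}\le e^{-\theta/4}$.

*An uncertified median.* The event $|M-T|>w$ has probability at most $\eta$. On the complement, the sub-probability law of $M$ is at most $\nu$. So this cause has probability at most
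$$\eta+\mathbb P\{|Z-\mu|>d\}+2(1-d)^n.$$
In the Dirichlet representation (A), replace each generator value by a Bernoulli variable with that mean. This turns $Z$ into $B_{\theta\mu,\theta(1-\mu)}$, which therefore dominates $Z$ in the convex order. This beta law is sub-Gaussian with variance proxy $1/(4(\theta+1))$ [Marchal and Arbel, 2017]. Hence $\mathbb P\{|Z-\mu|>d\}\le2e^{-2\theta d^2}$.

The last two causes have probabilities smaller than any power of $\kappa$ as $\kappa\downarrow0$. Wald's identity now gives part (c).

In all three parts, medians are found by linear time selection. A customer is seated in constant time by writing $n_j-\alpha=(n_j-1)+\kappa$, and choosing uniformly either a customer who did not open a table, or a table. All other work takes constant expected time per draw or per customer. This proves the claim on running times, and completes the proof of Theorem 2. ∎

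## A lower bound

**Theorem 3.** *Let $0<\alpha<1$ and $\theta\ge0$. Suppose that an algorithm, which accesses $Y$ only through independent draws, halts almost surely and generates $Z_{\alpha,\theta}$ exactly for every generator satisfying (iv). Then for every such generator,*
$$\mathbb E\{N\}\ge c_1\operatorname{Var}(Y)^2\left(\frac1{\kappa^2}+\frac\theta\kappa\right),$$
*where $c_1>0$ is an absolute constant.*

*Proof.* We first show that $Z=Z_{\alpha,\theta}$ is concentrated around $\mu=\mathbb E\{Y\}$. Put $b=\theta+\alpha$. By log-convexity, $\Gamma(b+\kappa)\le b^\kappa\Gamma(b)$. For $x\le1/2$, the density of $V_1$ therefore satisfies
$$xh_1(x)\le\frac{2\kappa}{\Gamma(1+\kappa)}(bx)^\kappa e^{-bx}\le3\kappa.$$
Also $\mathbb P\{V_1>1/2\}\le2\mathbb E\{V_1\}\le2\kappa$.

For $0<t\le1$, use the union bound for the weights above $t$, and Chebyshev's inequality for the others. By (B),
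$$\mathbb P\{|Z-\mu|>t\}\le\mathbb E\left\{\min\left(\frac1{V_1},\frac{V_1}{t^2}\right)\right\}\le\frac{6\kappa}t+4\kappa\le\frac{10\kappa}t.$$
For $t>1$ the probability is zero. Combining this with the variance formula in (B), we find that $\mathbb P\{|Z-\mu|>t\}\le1/4$ for every generator on $[0,1]$, where
$$t=40\min\left(\kappa,\sqrt{\kappa/(1+\theta)}\right).$$

Let $P$ be the law of $Y$, let $\sigma^2$ be its variance, and put $\epsilon=3t/\sigma^2$. Suppose first that $\epsilon\le1/2$, and define $dQ=(1+\epsilon(y-\mu))\,dP$. Then $Q$ satisfies (iv), has mean $\mu+3t$, and has Kullback–Leibler divergence $\mathrm{KL}(P\|Q)\le\epsilon^2\sigma^2$.

The output lies in $[\mu-t,\mu+t]$ with probability at least $3/4$ under $P$, and at most $1/4$ under $Q$. By Pinsker's inequality, the divergence between the two output laws is at least $1/2$. We may assume that $\mathbb E\{N\}<\infty$. By Wald's identity and data processing, that divergence is at most $\mathbb E\{N\}\,\mathrm{KL}(P\|Q)$, as in the classical bound for sequential tests [Wald, 1947]. So
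$$\mathbb E\{N\}\ge\frac{\sigma^2}{18t^2}.$$

If $\epsilon>1/2$, then $\sigma^4/(36t^2)<1$. But $N\ge1$ almost surely, because an output produced without a draw would have to be valid both for generators on $[0,1/3]$ and for generators on $[2/3,1]$. In both cases, $\mathbb E\{N\}\ge\sigma^4/(36t^2)$, and the theorem follows. ∎

## Conclusions

Identically distributed sticks are not needed for the black box simulation of a stick-breaking mean. For Poisson–Dirichlet means with a fixed bounded nondegenerate generator and $\theta\ge0$, the optimal expected number of draws is
$$\frac1{(1-\alpha)^2}+\frac\theta{1-\alpha},$$
up to constants depending on the generator and a power of $\log(2/(1-\alpha))$. By Theorem 2(a), (b) and Theorem 3, no logarithm is needed when $\theta=0$, or uniformly over $\alpha\le\alpha_0<1$.

We have not removed the logarithm in general, and we have not optimized the dependence on the generator. The sampler of Theorem 2(a) is short enough for direct use. That of Theorem 2(c) has large constants and is mainly of asymptotic interest.
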